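# Sharp Conditions for Asymptotic Normality of the Kernel Mode for Uniform Mixing Processes with Bounded Pair Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the mode of a kernel density estimate, computed from a stationary uniform mixing sequence with coefficients $\phi(n)$, has the same normal limit as for independent data. The density has three bounded continuous derivatives and a unique nondegenerate mode. The kernel is a symmetric $C^2$ density satisfying mild tail conditions, and the bandwidth is $n^{-\gamma}$, $1/7\le\gamma<1/5$. Suppose that, near the mode, the densities of the pairs $(X_0,X_j)$ differ from the product density by functions bounded in the Hölder space $C^s$, uniformly in $j$. Given $\psi(n)\downarrow0$, the classical limit holds for all such sequences with $\phi\le\psi$ if and only if

$$\gamma(s+1)\ge1\qquad\text{or}\qquad \psi(n)\sqrt{\log n}\to0 .$$

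When both conditions fail, there may be no limit law at the usual scale. For $\gamma>1/7$ we also show that a Studentized mode has a $t$ limit without any rate of mixing, provided visits near the mode do not cluster at fixed lags.

AMS Subject Classification: 62G07, 62G20, 60F05

Keywords: Kernel Estimation, Derivatives, Mode, Uniform Mixing, Maximal Correlation, Asymptotic Normality.

## 1. Introduction

Asymptotic normality of kernel density estimates for stationary sequences is usually obtained from a rate of mixing. Bosq, Merlevède and Peligrad (1999) and Liebscher (1999) use polynomial rates of strong mixing. The slowest rate known to us is the condition $\sum\rho(2^j)<\infty$ of Bradley (1983) on the maximal correlations. For uniform mixing it is guaranteed by $\sum\phi^{1/2}(2^j)<\infty$, hence by $\phi(n)=O((\log n)^{-2-\varepsilon})$. The central limit theorem of Utev (1990) for uniform mixing arrays needs no rate, but it does not identify the variance.

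For independent observations, the normal limit of the kernel mode is due to Parzen (1962). Eddy (1980) and Romano (1988) weakened his conditions, and Hwang and Shin (2016) treated weakly dependent sequences. Abdulal (1986, Theorem 3) considered uniform mixing. With misprints corrected, his theorem assumes $\sum\phi^{1/2}(j)<\infty$, $na_n^6\to\infty$ and $na_n^7\to0$, where $a_n$ is the bandwidth. Its proof also uses summability over $j$ of the differences between the pair densities and the product density.

In this paper we find how much mixing that theorem needs. For $na_n^5\to\infty$ and $na_n^7$ convergent, Theorem 3 gives the classical limit in each of three cases:

- The differences are uniformly bounded in $C^s$ and $na_n^{s+1}$ is bounded. No rate of mixing is needed.
- The differences are only uniformly bounded, and $\phi(n)=o((\log n)^{-1/2})$ or $\rho(n)=o(1/\log n)$.
- The differences are summable, as in Abdulal (1986). Again no rate is needed.

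Theorem 5 shows that, for uniform mixing and power bandwidths, the first two cases cannot be improved. Theorem 4 gives confidence intervals, for a slightly smaller range of bandwidths, which remain valid when the classical limit fails. Section 2 treats the estimates of the derivatives, and Section 3 applies the results to the mode.

## 2. Estimation of $f^{(r)}(x)$, $r=0,1,2$

Let $\{X_t,\ t\in\mathbb Z\}$ be strictly stationary with marginal density $f$. Put

$$\phi(n)=\sup\{|P(B\mid A)-P(B)|:\ A\in\sigma(X_t,t\le0),\ P(A)>0,\ B\in\sigma(X_t,t\ge n)\},$$

and let $\rho(n)$ be the maximal correlation between the same two $\sigma$-fields. Uniform mixing means $\phi(n)\to0$. It implies $\rho(n)\to0$, because $\rho(n)\le2\phi^{1/2}(n)$ [see Billingsley (1968), p. 170]. The estimates are

$$f_n^{(r)}(x)=\frac1{na_n^{r+1}}\sum_{t=1}^nK^{(r)}\Big(\frac{x-X_t}{a_n}\Big).$$

We often write $a$ for $a_n$, and $C,c$ denote positive constants which may change from line to line. The following conditions are in force throughout.

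(A1) $K$ is a symmetric, twice continuously differentiable density, $\mu=\int u^2K(u)du<\infty$, and $|K^{(r)}(u)|\le C/(1+|u|)$ for $r=0,1,2$.

(A2) $f$ has three bounded continuous derivatives and a unique mode $\theta$, and $f''(\theta)<0$.

(A3) $na_n^5\to\infty$ and $\sup_n na_n^7<\infty$.

(A4) $\rho(n)\to0$.

Let $J$ be an open interval containing $\theta$, and let $s\ge0$. We use two conditions on pairs.

**P($s$).** On $J\times J$ each $(X_0,X_j)$, $j\ge1$, has a density $f(x)f(y)+g_j(x,y)$, and the $g_j$ are bounded in the Hölder space $C^s(J\times J)$ uniformly in $j$. For $s=0$ this means only that they are uniformly bounded.

**N.** For each $j\ge1$, $P(|X_0-\theta|\le u,\ |X_j-\theta|\le u)=o(u)$ as $u\downarrow0$.

Clearly P($s$) implies P(0), which implies N.

For a centered stationary square integrable sequence $\{Y_t\}$ write

$$S_m=Y_1+\dots+Y_m,\qquad \sigma_m=\|S_m\|_2,\qquad v_m=\sigma_m^2/m,\qquad \mathcal F_t=\sigma(Y_i,i\le t),$$

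and denote its mixing coefficients by $\phi_Y,\rho_Y$. When $Y_t=w(X_t)-Ew(X_t)$ we write $v_m(w)$. Note that $v_m(\cdot)^{1/2}$ is a seminorm.

The first lemma is the doubling argument of Ibragimov (1975), in a form which is uniform in the sequence.

**Lemma 1.** Let $\rho_Y\le\rho$.

(a) If $m=m_1+\dots+m_k$, $R^2=\sum\sigma_{m_i}^2$ and $q\ge1$, then

$$|\sigma_m-R|\le(k-1)\{\rho(q)R+2q\sigma_1\}.$$

(b) Let $\varepsilon>0$. If $v_m\le A$ for $1\le m\le m_0$, then $v_m\le CA(m/m_0)^\varepsilon$ for $m\ge m_0$, where $C$ depends only on $\varepsilon$ and $\rho(\cdot)$. In particular,

$$v_m\le Cm^\varepsilon v_1. \tag{1}$$

*Proof.* (a) Take sums $B_1,\dots,B_k$ over successive blocks of lengths $m_i$, separated by gaps of length $q$. Then $\sum B_i$ differs from $S_m$ by at most $2(k-1)q$ terms, and $|\operatorname{Var}\sum B_i-R^2|\le(k-1)\rho(q)R^2$.

(b) Choose $q$ with $1+\rho(q)\le2^{\varepsilon/2}$, and let $M_j=\max\{\sigma_m:m\le2^jm_0\}$. By (a), $M_{j+1}\le2^{(1+\varepsilon)/2}M_j+2qM_0$. Hence $M_j^2\le C2^{j(1+\varepsilon)}Am_0$. ∎

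The next two lemmas produce the rate $(\log n)^{-1/2}$. The maximal inequality used in the first is Ottaviani's, in its usual form for uniform mixing [cf. Peligrad (1985)].

**Lemma 2.** Let $\phi_*=\phi_Y(2)\le1/4$. Let $Z_i=c_iY_i$, where finitely many of the constants $c_i$ are nonzero. Suppose $|Z_i|\le b$ and $\|\sum_{i\in I}Z_i\|_2\le\Lambda$ for every interval $I$ of integers. Then, for every $t$,

$$\Big|E\Big(\sum_{i\ge t+2}Z_i\,\Big|\,\mathcal F_t\Big)\Big|\le32\phi_*(\Lambda+b)\quad\text{a.s.}$$

*Proof.* Put $R_t=\sum_{i\ge t+2}Z_i$ and $D=\sup_t\|E(R_t\mid\mathcal F_t)\|_\infty<\infty$. Fix $t$. Let $T$ be the first $j\ge t+2$ with $|\sum_{i=t+2}^jZ_i|>8\Lambda+b$, and let $T=\infty$ if there is none.

If $T=j$ and $|R_j|\le4\Lambda$, then $|R_t|>4\Lambda$. Also $P(|R_j|\le4\Lambda\mid\mathcal F_j)\ge15/16-\phi_*>1/2$. Hence

$$P(T<\infty)\le2P(|R_t|>4\Lambda)\le1/8,\qquad P(T<\infty\mid\mathcal F_t)\le1/8+\phi_*\le3/8 .$$

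Now write

$$R_t=Q+\sum_j1_{\{T=j\}}R_j,\qquad Q=\sum_{i=t+2}^{T+1}Z_i .$$

The variable $Q$ is a function of $\{Y_i,\ i\ge t+2\}$, and $|Q|\le8\Lambda+3b$. Therefore $|E(Q\mid\mathcal F_t)-EQ|\le2\phi_*(8\Lambda+3b)$.

Condition the $j$th term of the sum on $\mathcal F_j$. Since $ER_t=0$, this gives $|EQ|\le D/8$. It also gives $|E(R_t-Q\mid\mathcal F_t)|\le3D/8$. Taking the supremum over $t$, we get $D\le2\phi_*(8\Lambda+3b)+D/2$. ∎

**Lemma 3.** Let $|Y_t|\le b$, $m\ge2$, $n\ge2m$ and $A=\max_{k\le n}v_k$. Suppose

$$\zeta=\min\{\phi_Y(2)(\log_2n)^{1/2},\ \rho_Y(2)\log_2n\}\le1/4 .$$

Then, with an absolute constant $C$,

$$\max_{k\le n}|v_k-v_1|\le\max_{k<2m}|v_k-v_1|+C\zeta\Big(A+\frac{b^2}m\Big)+\frac{7A}{\sqrt m}.$$

*Proof.* Let $2m\le k\le n$. Choose $N$ so that $k_0=\lfloor2^{-N}k\rfloor\in[m,2m)$, and put $k_j=2^jk_0$. Then $1\le N\le\log_2n$ and $0\le k-k_N\le k/m$. Hence $|\sigma_k-\sigma_{k_N}|\le(Ak/m)^{1/2}$ and $|v_k-v_{k_N}|\le3A/\sqrt m$.

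For $0\le j<N$ put

$$U_j=k_j^{-1/2}\sum_{-k_j<i\le0}Y_i,\qquad V_j=k_j^{-1/2}\sum_{2\le i\le k_j}Y_i .$$

By stationarity, $v_{k_{j+1}}-v_{k_j}=EU_jV_j+k_j^{-1/2}EU_jY_1$. The last terms contribute at most $4A/\sqrt m$ in all. It remains to show that

$$\Big|\sum_jEU_jV_j\Big|\le C\zeta(A+b^2/m). \tag{2}$$

The left side is at most $N\rho_Y(2)A$. So we may suppose that the first term attains the minimum defining $\zeta$. Then $\phi_*\sqrt N\le\zeta\le1/4$.

Let $\sum_{j<N}x_j^2=1$. With $I_0=[2,k_0]$ and $I_l=(k_{l-1},k_l]$, we have

$$\sum_jx_jV_j=\sum_{l<N}y_lk_l^{-1/2}\sum_{i\in I_l}Y_i,\qquad y_l=\sum_{j\ge l}2^{-(j-l)/2}x_j .$$

By Young's inequality, $\sum y_l^2\le16$. Keep only the indices $l$ of one parity, and write the resulting sum as $\sum Z_i$. Then $|Z_i|\le b'=4b/\sqrt m$. Let $\Lambda$ be the maximum of $\|\sum_{i\in I}Z_i\|_2$ over intervals.

For a maximizing interval $I$ put $T_l=\sum_{i\in I\cap I_l}Z_i$, so that $\|T_l\|_2\le|y_l|\sqrt A$. Intervals $I_l$ of the same parity are at distance at least 2. Lemma 2, applied to $Z_i1_{\{i\in I\}}$, therefore gives

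$$\Lambda^2=\sum_lET_l^2+2\sum_lE\Big[T_l\,E\Big(\sum_{l'>l}T_{l'}\Big|\mathcal F_{k_l}\Big)\Big]\le16A+256\,\phi_*\sqrt{NA}\,(\Lambda+b').$$

Thus $\Lambda\le C(\sqrt A+b')$. Apply Lemma 2 again, at $t=0$, and add the two parities. This yields

$$\Big|\sum_jx_jE(V_j\mid\mathcal F_0)\Big|\le C\phi_*(\sqrt A+b')\quad\text{a.s.}$$

Letting $x$ run through a countable dense set of unit vectors, we obtain the same bound for $\{\sum_jE(V_j\mid\mathcal F_0)^2\}^{1/2}$. The $U_j$ are $\mathcal F_0$-measurable and $E\sum U_j^2\le NA$. Schwarz's inequality now gives (2). ∎

We can now find the asymptotic variances.

**Theorem 1.** Assume that one of the following conditions holds:

(i) P($s$) holds and $\sup_nna_n^{s+1}<\infty$;

(ii) P(0) holds, and $\phi(n)\sqrt{\log n}\to0$ or $\rho(n)\log n\to0$;

(iii) P(0) holds and $\sum_j|g_j|$ is bounded on $J\times J$.

Then, for $r=0,1,2$, uniformly on compact subsets of $J$,

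$$na_n^{2r+1}\operatorname{Var}f_n^{(r)}(x)\to f(x)\int[K^{(r)}(u)]^2du .$$

*Proof.* In cases (ii) and (iii) put $s=0$. Call $w$ an *atom of length $\ell$* if $|w|\le1$, $w$ vanishes outside a subinterval of $J$ of length $\ell$, and $\int w(y)y^idy=0$ for all integers $0\le i\le s$. For an atom, $v_1(w)\le C\ell$. Subtracting a Taylor polynomial from $g_j$ gives

$$|\operatorname{Cov}(w(X_0),w(X_j))|\le C\ell^{s+2},\qquad\text{and so}\qquad|v_m(w)-v_1(w)|\le Cm\ell^{s+2}. \tag{3}$$

We first prove that, as $n\to\infty$, uniformly over atoms,

$$v_n(w)\le C\ell(\ell/a)^{1/2}\qquad\text{for }a\le\ell\le a^{1/2}, \tag{4}$$

$$v_n(w)=v_1(w)+o(a)\qquad\text{for }a\le\ell\le La,\ L\text{ fixed}. \tag{5}$$

*Case (i).* By (3), $v_m(w)\le C\ell$ for $m\le\lceil\ell^{-s-1}\rceil$. Lemma 1(b) gives

$$v_n(w)\le C\ell\max(1,n\ell^{s+1})^\varepsilon\le C\ell(\ell/a)^{(s+1)\varepsilon},$$

which proves (4). For (5), fix $k$ and split $n$ into $k$ nearly equal parts $m_i$. By (3), $|v_{m_i}(w)-v_1(w)|\le C_La/k$. Lemma 1(a) with $q=\lceil\log n\rceil$ then gives $|v_n(w)-v_1(w)|\le C_La/k+o(a)$. Let $k\to\infty$.

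*Case (ii).* It suffices to show that $v_n(w)-v_1(w)=o(\ell)$ along any sequence of atoms with $a\le\ell\le a^{1/2}$. Put

$$q=\lceil\ell^{-1/2}\rceil,\qquad H_i=\sum_{(i-1)q<t\le iq}w(X_t),\qquad H_i'=H_i1_{\{|H_i|\le2\}} .$$

Let $W=\sum_{t=1}^q|w(X_t)|$. If $|H_1|>2$, then $\sum_{t=1}^qw^2(X_t)\le W\le W^2/2$, and so

$$H_1^2\le W^2\le2\sum_{t\ne t'}|w(X_t)w(X_{t'})| .$$

By P(0), $E(H_1-H_1')^2\le C(q\ell)^2$.

Let $Y_i=(H_i'-EH_i')/\sqrt{q\ell}$, and write $v_k^Y$ for its normalized variances. Since $q\ell\le Cn^{-1/28}$, inequality (1), applied to the centered sequence $H_i-H_i'$, shows that

$$(v_k^Y)^{1/2}=(v_{kq}(w)/\ell)^{1/2}+o(1)\qquad\text{uniformly in }k\le n. \tag{6}$$

We apply Lemma 3 to $\{Y_i\}$, with $b^2=16/(q\ell)$. Here $\phi_Y(2)\le\phi(q)$, $\rho_Y(2)\le\rho(q)$ and $q\ge cn^{1/28}$, so $\zeta\to0$. Take

$$m=\big\lceil(\sqrt\zeta+\sqrt{q\ell}\,)/(q\ell)\big\rceil .$$

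Then $m\to\infty$, $m=o(n)$, $mq\ell\to0$ and $\zeta b^2/m\to0$. By (3) and (6), $v_k^Y=v_1(w)/\ell+o(1)$ uniformly in $k<2m$. Lemma 3 yields

$$\max_{k\le n}|v_k^Y-v_1^Y|\le o(1)\Big(1+\max_{k\le n}v_k^Y\Big).$$

Since $v_1^Y$ is bounded, the left side tends to 0. Now use (6) with $k=\lfloor n/q\rfloor$. The remaining terms, fewer than $q$ in number, have a centered sum of norm at most $Cq\sqrt\ell=o(\sqrt{n\ell})$. The claim follows.

*Case (iii).* Directly, $|v_n(w)-v_1(w)|\le C\ell^2$.

We now pass from atoms to $G=K^{(r)}$. For $l\ge1$ let $\Pi_l$ be the projection of $G$, in $L^2[-2^l,2^l]$, onto the polynomials of degree at most $s$. Put $G_l=(G-\Pi_l)1_{[-2^l,2^l]}$. By scaling and (A1), on this interval

$$|\Pi_l|\le C2^{-l}\int_{-2^l}^{2^l}|G|\le Cl2^{-l}.$$

Hence $\|G-G_l\|_\infty\le Cl2^{-l}$ and $\int(G-G_l)^2\le Cl^22^{-l}$.

For a function $F$ write $F^x(y)=F((x-y)/a)$. Let $l_n$ be the largest $l$ with $2^{l+1}a\le a^{1/2}$. Let $x$ lie in a compact subset of $J$, and let $n$ be large. For $2\le l\le l_n$, the function $(G_l-G_{l-1})^x$ is $Cl2^{-l}$ times an atom of length $2^{l+1}a$. By (4) and (1),

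$$v_n((G_l-G_{l-1})^x)^{1/2}\le Cl2^{-l/4}\sqrt a,\qquad v_n((G-G_{l_n})^x)\le Cn^\varepsilon l_n^2a^{3/2}=o(a).$$

Thus, for fixed $L$,

$$|v_n(G^x)^{1/2}-v_n(G_L^x)^{1/2}|\le\sqrt a\,\Big(C\sum_{l>L}l2^{-l/4}+o(1)\Big).$$

By (5), $v_n(G_L^x)/a\to f(x)\int G_L^2$ uniformly in $x$. Letting $L\to\infty$ gives $v_n(G^x)/a\to f(x)\int G^2$, which is the assertion. ∎

**Remark 1.** By (A3), P(6) always gives case (i). The proof uses P($s$) only through (3). For $s=6$, (3) already holds if the $g_j$ have continuous derivatives $\partial_x^i\partial_y^kg_j$, $0\le i,k\le3$, bounded uniformly in $j$: integrate by parts three times in each variable. So no rate is needed when the pair densities are uniformly as smooth as (A2) makes $f(x)f(y)$.

We turn to normality. For fixed $k$, let $f_{n,i}$, $1\le i\le k$, be the estimate with bandwidth $a_n$ computed from the $i$th batch of $\lfloor n/k\rfloor$ consecutive observations. Under uniform mixing, the normality below can also be deduced from part (a) and Utev (1990). We give a proof by doubling, which needs only (A4).

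**Theorem 2.** Assume N. Let $x_n=\theta+O(a_n)$ and $\nu_n^2=\operatorname{Var}f_n'(x_n)$. Then:

(a) For every $\varepsilon>0$ and all large $n$, $\ n^{-\varepsilon}\le na_n^3\nu_n^2\le n^\varepsilon$.

(b) The variables $\xi_{n,i}=[f_{n,i}'(x_n)-Ef_n'(x_n)]/(\sqrt k\,\nu_n)$ converge jointly to independent standard normal variables, and

$$\frac{f_n'(x_n)-Ef_n'(x_n)}{\nu_n}=\frac1{\sqrt k}\sum_{i=1}^k\xi_{n,i}+o_P(1)\xrightarrow{D}N(0,1).$$

*Proof.* Let $Y_t$ be $K'((x_n-X_t)/a)$ minus its mean. Truncating $K'$ to $[-L,L]$ changes $Y_t$ in $L^2$ by at most $\varepsilon_L\sqrt a$, where $\varepsilon_L\to0$ as $L\to\infty$. Together with N, this shows that $\sigma_1^2\sim af(\theta)\int K'^2$ and $EY_0Y_j=o(a)$ for each $j\ge1$. Hence $v_m/v_1\to1$ for each fixed $m$.

For $0<\varepsilon<1$ and all large $n$, we claim that

$$\sigma_m\ge\beta_m:=(m^{1-\varepsilon}/2)^{1/2}\sigma_1\qquad\text{for all }m. \tag{7}$$

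Choose $q$ with $(1-\rho(q))(3/2)^{\varepsilon/2}>1$. Split $m\ge2$ into its halves $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, both at most $2m/3$. If (7) holds for them, Lemma 1(a) gives

$$\sigma_m\ge(1-\rho(q))(3/2)^{\varepsilon/2}\beta_m-2q\sigma_1 .$$

The right side is at least $\beta_m$ for $m$ beyond a constant independent of $n$. The finitely many smaller $m$ are covered by $v_m/v_1\to1$. This proves (7). Part (a) follows from (1), (7) and $\nu_n=\sigma_n/(na^2)$.

Next let $\tau_m=\|S_m\|_4$, and fix $q$ with $14\rho^{1/2}(q)\le0.07$. Let $\bar\sigma,\bar\tau$ be the larger values of $\sigma,\tau$ at the two halves of $m$. Let $B,B'$ be block sums of these lengths, separated by a gap $q$. Then

$$EB^2B'^2\le\bar\sigma^4+\rho(q)\bar\tau^4,\qquad|EB^3B'|,\ |EBB'^3|\le\bar\tau^2(EB^2B'^2)^{1/2}.$$

Consequently

$$E(B+B')^4\le2.07\bar\tau^4+8\bar\tau^2\bar\sigma^2+6\bar\sigma^4\le(1.2\bar\tau+2\bar\sigma)^4,$$

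and $\tau_m\le1.2\bar\tau+2\bar\sigma+2q\tau_1$.

Lemma 1(a) also gives $\sigma_m\ge\sqrt2(1-\rho(q))(\bar\sigma-\sigma_1)-2q\sigma_1$. By (7), it follows that $\bar\sigma\le\frac34\sigma_m$ for $m$ beyond a constant. Moreover $\lceil m/2\rceil\le0.55m$ for $m\ge10$, and $1.2(0.55)^{1/3}<1$. Induction, starting from $\tau_m\le m\tau_1$ for small $m$, yields

$$\tau_m\le15\sigma_m+Cm^{1/3}\tau_1 .$$

Now $\tau_1/\sigma_1\le Ca^{-1/4}\le Cn^{1/20}$. So, by (7), for each $c>0$ and all large $n$,

$$\tau_m\le16\sigma_m\qquad\text{for }cn\le m\le n. \tag{8}$$

Let $m=m_n\in[cn,n]$. Fix $p\ge1$ and put $l=\lfloor m/p\rfloor$. Take block sums $B_1,\dots,B_p$ of length $l$, separated by gaps $q=\lceil\log n\rceil$. By (7), $\|S_m-\sum B_i\|_2=o(\sigma_l)$. Since $\rho(q)\to0$, we have $\sigma_m^2\sim p\sigma_l^2$. The joint characteristic function of the $B_i$ differs from the product of the marginal ones by $O(p\rho(q))$. By (8) and Taylor's formula, for $p\ge u^2$,

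$$\limsup_n\Big|Ee^{iuS_m/\sigma_m}-\Big(1-\frac{u^2}{2p}\Big)^p\Big|\le\frac{C|u|^3}{\sqrt p},$$

with $C$ independent of $p$. Letting $p\to\infty$ gives $S_m/\sigma_m\xrightarrow{D}N(0,1)$.

Finally take $m=n$ and $p=k$. The variables $B_i/\sigma_l$ are asymptotically independent, and each is asymptotically standard normal by what was just proved. The $i$th batch sum differs from $B_i$ by at most $2kq$ terms. This proves (b). ∎

## 3. Estimation of the Mode

The function $f_n$ is continuous and vanishes at infinity. Let $\theta_n$ be any measurable maximizer of $f_n$ over the line, and let $\theta_{n,i}$ be one of $f_{n,i}$. Write $\bar f_n=Ef_n$ and $D_n=f_n-\bar f_n$.

For $r\le2$, the function $\bar f_n^{(r)}(x)=\int K(u)f^{(r)}(x-au)du$ converges uniformly to $f^{(r)}(x)$. Choose a compact interval $J_0\subset J$, with $\theta$ in its interior, on which $\bar f_n''\le-c_0<0$ for large $n$. Taylor's formula gives $\bar f_n'(\theta)=\frac12a^2\mu f'''(\theta)+o(a^2)$. Hence, for large $n$, $\bar f_n'$ has exactly one zero $\bar\theta_n$ in $J_0$, and

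$$\bar\theta_n-\theta=-\frac{\mu f'''(\theta)}{2f''(\theta)}\,a^2+o(a^2). \tag{9}$$

From now on $\nu_n^2=\operatorname{Var}f_n'(\bar\theta_n)$.

**Lemma 4.**

(a) $\theta_n\xrightarrow{P}\theta$.

(b) Suppose $\lambda_n\to0$, and that $\operatorname{Var}f_n'(x)\le\lambda_na^2$ and $\operatorname{Var}f_n''(x)\le\lambda_n$ on $J_0$. Then

$$\theta_n-\bar\theta_n=\frac{f_n'(\bar\theta_n)+O_P(a\lambda_n)}{|f''(\theta)|+o_P(1)} .$$

Both statements also hold for $f_{n,i}$ and $\theta_{n,i}$.

*Proof.* (a) By (1) and Fubini's theorem, $E\int(D_n^{(r)})^2\le Cn^{\varepsilon-1}a^{-2r-1}$. Since $\sup D_n^2\le2(\int D_n^2\int D_n'^2)^{1/2}$, we get

$$E\sup D_n^2\le Cn^{\varepsilon-1}a^{-2}\to0 .$$

Thus $f(\theta)-f(\theta_n)\le2\sup|f_n-f|\xrightarrow{P}0$. As $f$ is continuous, vanishes at infinity and has a unique mode, (a) follows.

(b) For an interval $I\subset J_0$ of length $a$,

$$E\sup_ID_n'^2\le\frac2a\int_IED_n'^2+2a\int_IED_n''^2\le4\lambda_na^2 .$$

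If $\theta_n\in J_0$, then $f_n'(\theta_n)=0$ implies

$$c_0|\theta_n-\bar\theta_n|\le|D_n'(\theta_n)|. \tag{10}$$

Cut the line at the points $\bar\theta_n+ia$, $i\in\mathbb Z$. By (a), (10) and Chebyshev's inequality,

$$P(|\theta_n-\bar\theta_n|>a)\le o(1)+\sum_{i\ge1}\frac{8\lambda_n}{c_0^2i^2}\to0 .$$

Using (10) on the two central intervals, we obtain $\theta_n-\bar\theta_n=O_P(a\sqrt{\lambda_n})$.

For fixed $M$, the integral of $|D_n''|$ over $|x-\bar\theta_n|\le Ma\sqrt{\lambda_n}$ has mean at most $2Ma\lambda_n$. Therefore $D_n'(\theta_n)=D_n'(\bar\theta_n)+O_P(a\lambda_n)$. Since $D_n'(\bar\theta_n)=f_n'(\bar\theta_n)$, the result follows from

$$0=f_n'(\theta_n)=(\theta_n-\bar\theta_n)(f''(\theta)+o_P(1))+D_n'(\theta_n).$$

The proof for a batch is identical. ∎

**Theorem 3.** Assume one of the conditions (i), (ii), (iii) of Theorem 1, and let $na_n^7\to\lambda\in[0,\infty)$. Then

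$$\sqrt{na_n^3}\,(\theta_n-\theta)\xrightarrow{D}N\Big(-\frac{\sqrt\lambda\,\mu f'''(\theta)}{2f''(\theta)},\ V\Big),\qquad V=\frac{f(\theta)}{f''(\theta)^2}\int K'(u)^2du. \tag{11}$$

*Proof.* By Theorem 1, Lemma 4(b) applies with $\lambda_n=C/(na^5)$, and $\sqrt{na^3}\,a\lambda_n=C(na^5)^{-1/2}\to0$. By Theorems 1 and 2,

$$\sqrt{na^3}\,f_n'(\bar\theta_n)\xrightarrow{D}N\Big(0,f(\theta)\int K'^2\Big).$$

Combine these facts with (9). ∎

With the exact norming, condition N is enough.

**Theorem 4.** Assume N, and that $na_n^5\ge n^\delta$ for some $\delta>0$ and all large $n$. Then

$$|f''(\theta)|\,(\theta_n-\bar\theta_n)/\nu_n\xrightarrow{D}N(0,1). \tag{12}$$

Suppose also that $na_n^7\le n^{-\delta}$ for large $n$. Then $\bar\theta_n$ may be replaced by $\theta$. Moreover, if $k\ge2$ is fixed and $\hat s_n^2$ is the sample variance of $\theta_{n,1},\dots,\theta_{n,k}$, with divisor $k-1$, then

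$$\sqrt k\,(\theta_n-\theta)/\hat s_n\xrightarrow{D}t_{k-1}.$$

*Proof.* By (1), Lemma 4(b) applies to $f_n$ and to each $f_{n,i}$, with $\lambda_n=Cn^\varepsilon/(na^5)$. By Theorem 2(a),

$$a\lambda_n/\nu_n\le Cn^{3\varepsilon/2}(na^5)^{-1/2},\qquad a^2/\nu_n\le n^{\varepsilon/2}(na^7)^{1/2}.$$

For small $\varepsilon$ the first bound tends to 0, and Theorem 2(b) gives (12).

Under the additional assumption the second bound also tends to 0, so $\bar\theta_n-\theta=o(\nu_n)$. After division by $\sqrt k\,\nu_n/|f''(\theta)|$, the differences $\theta_{n,i}-\theta$ equal $\xi_{n,i}+o_P(1)$, and $\theta_n-\theta$ equals $k^{-1}\sum\xi_{n,i}+o_P(1)$. The continuous mapping theorem completes the proof. ∎

Studentizing by a fixed number of batches is a known device [see Ibragimov and Müller (2010)].

We now prove the converse of Theorem 3. The construction spreads small correlations over many dyadic scales. Their effects on the variance add linearly, while their effects on the mixing coefficient add in squares. This idea is suggested by the theory of absolutely regular Gaussian sequences [see Ibragimov and Rozanov (1978)]. We use a bounded nonlinear moving average to obtain an estimate which is uniform in the past.

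**Theorem 5.** Let $K,f,a_n$ satisfy (A1)–(A3), let $s\ge0$, and assume the following:

(i) $na_n^{\max(5,s+1)}\ge n^\delta$ for some $\delta>0$ and all large $n$;

(ii) $\psi(n)$ is positive and nonincreasing, and $\limsup\psi(n)\sqrt{\log n}>0$.

Then there is a stationary uniform mixing sequence with marginal density $f$, satisfying P($s$) with $J=\mathbb R$ and $\phi(n)\le\psi(n)$ for all $n$, such that $\sqrt{na_n^3}\,(\theta_n-b_n)$ does not converge in distribution for any constants $b_n$.

*Proof.* **Construction.** Since $K'$ is odd and not identically zero, there is a $C^\infty$ density $\chi$, with compact support in $(0,\infty)$, such that $\beta=\int K'\chi\ne0$. Let $c_1=f(\theta)/\|\chi\|_\infty$ and $0<c_2<\limsup\psi(n)\sqrt{\log n}$.

For integers $n_1<n_1'<n_2<n_2'<\cdots$ put

$$h_k=a_{n_k},\qquad p_k=c_1h_k,\qquad\chi_k^\pm(x)=h_k^{-1}\chi(\pm(x-\theta)/h_k).$$

Let $\mathcal M_k$ be the set of powers of two in $[h_k^{-s}/p_k,\ n_k/2]$, and let $N_k$ be their number. Choose the integers successively, each so large that the following hold.

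- $\psi(n_k)\ge c_2/\sqrt{\log n_k}$ and $\log n_{k+1}\ge4\log n_k$.
- $h_k\le1$, $p_1\le1/4$, $p_{k+1}\le p_k/2$ and $N_k\ge\delta\log n_k\ge1$. The last requirement can be met by (i).
- The supports of the $\chi_k^\pm$ are disjoint and lie in $\{f\ge f(\theta)/2\}\cap[\theta-1,\theta+1]$.
- At $n=n_k'$,
$$kn_ka_n\log^2a_n\le1/k\qquad\text{and}\qquad np_{k+1}^2\le a_n/k. \tag{13}$$

With $p_0=1-\sum_{k\ge1}p_k$, the function $\chi_0=p_0^{-1}\{f-\frac12\sum_kp_k(\chi_k^++\chi_k^-)\}$ is a density. Put $\eta=\min(1/4,\ c_2\sqrt\delta/10)$ and $\varepsilon_k=\eta/N_k$.

Let $L_t,e_t$, $t\in\mathbb Z$, be independent, with $P(L_t=k)=p_k$ and $e_t$ standard normal. We call $L_t$ the label at time $t$. For $k\ge1$ define

$$d_t^{(k)}=\varepsilon_k\sum_{m\in\mathcal M_k}\frac1{\sqrt{p_km}}\tanh\Big(\frac1{\sqrt{p_km}}\sum_{i=t-m}^{t-1}1_{\{L_i=k\}}e_i\Big).$$

Then $|d_t^{(k)}|<4\varepsilon_kh_k^{s/2}\le1$. If $L_t=k\ge1$, let $\xi_t=\operatorname{sign}(e_t+d_t^{(k)})$, and draw $X_t$ from $\chi_k^+$ or $\chi_k^-$ according to this sign. If $L_t=0$, draw $X_t$ from $\chi_0$. The draws use further independent uniform variables. The sequence $\{X_t\}$ is stationary.

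Given all labels, the families $\{\xi_t:L_t=k\}$ are independent for different $k$. The law of each is invariant under a simultaneous change of signs. Hence $X_t$ has density $f$, and

$$g_j(x,y)=\sum_{k\ge1}c_{k,j}u_k(x)u_k(y), \tag{14}$$

where $u_k=\frac12p_k(\chi_k^+-\chi_k^-)$ and $c_{k,j}=E(\xi_0\xi_j\mid L_0=L_j=k)$. Note that $c_{k,j}=0$ for $j>n_k/2$.

**The pair densities.** Fix $k$, omit it from the notation where possible, and condition on $L_0=k$. Let $\Gamma=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Then $c_{k,j}=E\,\xi_0\Gamma(d_j)$. Put

$$\kappa_j=\varepsilon\sum_{m\in\mathcal M,\ m\ge j}(pm)^{-1},\qquad\text{so that}\qquad\kappa_j\le2\varepsilon h^s,\qquad\sum_{j\ge1}\kappa_j=\eta/p .$$

We claim that, for an absolute constant $c_3>0$,

$$c_3\kappa_j\le c_{k,j}\le6\varepsilon h^s. \tag{15}$$

Write $d_j(z)$ for $d_j$ with $e_0$ replaced by $z$. Then $|d_j(z)-d_j(0)|\le\kappa_j|z|$, and $\Gamma$ is 1-Lipschitz. Hence

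$$c_{k,j}\le\kappa_j+E\,\Gamma(d_0)\Gamma(d_j(0))\le2\varepsilon h^s+16\varepsilon^2h^s\le6\varepsilon h^s .$$

For the lower bound, first fix the labels. Both $\xi_0$ and $\Gamma(d_j)$ are then centered nondecreasing functions of finitely many $e_i$, and so are their averages over $e_0$. Bounded nondecreasing functions of independent variables are nonnegatively correlated (Harris, 1960). So the covariance of $\xi_0$ and $\Gamma(d_j)$ is at least the mean of their covariance in $e_0$ alone.

Write the latter as half the expected product of increments between two independent values of $e_0$. This product is nonnegative. Retain only the event that one value exceeds $1$ and the other is below $-1$. Since $|d_0|,|d_j|<1$, we obtain

$$c_{k,j}\ge c\,E[d_j(1)-d_j(-1)]\ge2c\,\varepsilon\sum_{m\in\mathcal M,\ m\ge j}(pm)^{-1}E\operatorname{sech}^2(|U_m|+1).$$

Here $U_m$ is the argument of the $m$th hyperbolic tangent in $d_j(0)$. As $EU_m^2\le1$, we have $P(|U_m|\le2)\ge3/4$, and (15) follows.

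The $C^s$ norm of $u_k(x)u_k(y)$ is at most $Ch_k^{-s}$, and $\sum\varepsilon_k<\infty$. Thus (14) and (15) give P($s$).

**The mixing coefficients.** Again fix $k$, and put $I_t=1_{\{L_t=k\}}$. Let $\omega,\omega'$ be any two values of the past $(L_i,e_i)_{i\le0}$, and fix a horizon $T$. For $1\le t\le T$, compute $d_t$ from $\omega$ and $(L_i,e_i)_{1\le i<t}$. Recursively, compute $d_t'$ from $\omega'$ and $(L_i,e_i')_{1\le i<t}$, where

$$e_t'=e_t+\Delta_t,\qquad\Delta_t=d_t-d_t' .$$

Then $W_t=e_t+d_t=e_t'+d_t'$, and $\Delta_t$ depends only on $(L_i,e_i)_{1\le i<t}$.

Given the labels and either past, the map from $(e_t:I_t=1)$ to $(W_t:I_t=1)$ is a triangular bijection with Jacobian 1. So the log likelihood ratio of the laws of this vector under $\omega$ and $\omega'$ is $\frac12\sum I_t(e_t'^2-e_t^2)$. Their Kullback–Leibler divergence, averaged over the labels, is therefore

$$\tfrac12p\|y\|^2,\qquad\text{where }y_t=\|\Delta_t\|_2,\quad\|y\|^2=\sum_{t=1}^Ty_t^2 .$$

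The function $\tanh$ is bounded by 1 and is 1-Lipschitz. Hence, with $m$ ranging over $\mathcal M$,

$$|\Delta_t|\le z_t+\varepsilon\sum_{m<t}\frac1{pm}\sum_{i=t-m}^{t-1}I_i|\Delta_i|,\qquad z_t=2\varepsilon\sum_{m\ge t}(pm)^{-1/2}. \tag{16}$$

Here

$$\|z\|^2\le\frac{4\varepsilon^2}p\sum_{m,m'}\frac{\min(m,m')}{\sqrt{mm'}}\le\frac{24\varepsilon^2N}p .$$

The variables $(I_i-p)|\Delta_i|$ are martingale differences, so

$$\Big\|\sum_{i=t-m}^{t-1}I_i|\Delta_i|\Big\|_2\le p\sum_{i=t-m}^{t-1}y_i+\Big(p\sum_{i=t-m}^{t-1}y_i^2\Big)^{1/2}.$$

As a vector indexed by $m<t\le T$, the right side has Euclidean norm at most $(pm+\sqrt{pm})\|y\|\le2pm\|y\|$. Thus (16) gives $\|y\|\le\|z\|+2\eta\|y\|$, and so $\|y\|\le2\|z\|$.

By Pinsker's inequality, total variation is at most the square root of half the divergence. Hence the total variation distance between the two laws of the signs with label $k$, averaged over the labels, is at most

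$$\sqrt{24\varepsilon_k^2N_k}\le5\eta/\sqrt{N_k}.$$

This bound does not depend on $\omega$, $\omega'$ or $T$.

If $n_k<2n$, the signs with label $k$ at times $t\ge n$ do not depend on the past at all. Given the labels and the past, different values of $k$ give independent families, and total variation is subadditive over products. Average over the labels and over $\omega'$, and let $T\to\infty$. If $k_*$ is the first $k$ with $n_k\ge2n$, we get

$$\phi(n)\le\sum_{k\ge k_*}\frac{5\eta}{\sqrt{N_k}}\le\frac{10\eta}{\sqrt{\delta\log n_{k_*}}}\le\psi(n_{k_*})\le\psi(n).$$

The same bound shows that $\phi(n)\to0$.

**Failure of the limit.** Let $w_n(y)=K'((\bar\theta_n-y)/a_n)$. By (14),

$$na_n^3\nu_n^2=\frac{v_1(w_n)}{a_n}+\frac2{a_n}\sum_{j<n}\Big(1-\frac jn\Big)\sum_{l\ge1}c_{l,j}\Big(\int w_nu_l\Big)^2. \tag{17}$$

The first term tends to $f(\theta)\int K'^2$. By (15), all summands in the second term are nonnegative.

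At $n=n_k$, (9) gives $\int w_nu_k=p_k(-\beta+o(1))$. Keep only $l=k$ and $j\le n/2$. By (15), the second term of (17) is then at least $c_1c_3\eta\beta^2+o(1)$.

At $n=n_k'$, use $|\int w_nu_l|\le Ca_n|\log a_n|$ for $l\le k$, and $|\int w_nu_l|\le Cp_l$ for $l>k$. The second term of (17) is then at most

$$C(kn_ka_n\log^2a_n+np_{k+1}^2/a_n),$$

which tends to 0 by (13).

Consequently $na_n^3\nu_n^2/f''(\theta)^2$ tends to $V$ along $\{n_k'\}$, and to some $V'\in(V,\infty]$ along a subsequence of $\{n_k\}$. The constructed sequence satisfies the assumptions of (12). Consider the difference of two independent copies of $\sqrt{na_n^3}\,(\theta_n-b_n)$. Along $\{n_k'\}$ it converges to $N(0,2V)$. Along the other subsequence it converges to $N(0,2V')$, or is not tight if $V'=\infty$. Hence there is no limit law. ∎

**Corollary.** Let $K$ and $f$ satisfy (A1) and (A2). Let $a_n=n^{-\gamma}$ with $1/7\le\gamma<1/5$, let $s\ge0$, and let $0<\psi(n)\downarrow0$. Then (11) holds for every stationary sequence with marginal density $f$ which satisfies P($s$) and $\phi\le\psi$ if and only if

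$$\gamma(s+1)\ge1\qquad\text{or}\qquad\psi(n)\sqrt{\log n}\to0 .$$

*Proof.* Sufficiency is Theorem 3, cases (i) and (ii). If both conditions fail, Theorem 5 applies. ∎

**Remark 2.** For the bandwidth $a_n=n^{-11/75}$ suggested by Abdulal (1986), the rate of mixing can be dispensed with under P($s$) exactly when $s\ge64/11$. Our converse concerns $\phi$, and we do not claim that the condition $\rho(n)\log n\to0$ is sharp. Theorem 5 also does not cover bandwidths for which $na_n^{s+1}$ is unbounded but grows more slowly than every power of $n$.

## References

1. Abdulal, K.I. (1986). Estimation of the Derivatives of Probability Function and Mode for Uniform Mixing Process. Technical Report 087, Department of Mathematical Sciences, King Fahd University of Petroleum and Minerals.

2. Billingsley, P. (1968). Convergence of Probability Measures. Wiley, New York.

3. Bosq, D., F. Merlevède and M. Peligrad (1999). Asymptotic Normality for Density Kernel Estimators in Discrete and Continuous Time. J. Multivariate Anal., 68, pp. 78–95.

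4. Bradley, R.C. (1983). Asymptotic Normality of Some Kernel-Type Estimators of Probability Density. Statist. Probab. Lett., 1, pp. 295–300.

5. Eddy, W.F. (1980). Optimum Kernel Estimators of the Mode. Ann. Statist., 8, pp. 870–882.

6. Harris, T.E. (1960). A Lower Bound for the Critical Probability in a Certain Percolation Process. Proc. Cambridge Philos. Soc., 56, pp. 13–20.

7. Hwang, E. and D.W. Shin (2016). Kernel Estimators of Mode under $\psi$-Weak Dependence. Ann. Inst. Statist. Math., 68, pp. 301–327.

8. Ibragimov, I.A. (1975). A Note on the Central Limit Theorem for Dependent Random Variables. Theory Probab. Appl., 20, pp. 135–141.

9. Ibragimov, I.A. and Y.A. Rozanov (1978). Gaussian Random Processes. Springer, New York.

10. Ibragimov, R. and U.K. Müller (2010). $t$-Statistic Based Correlation and Heterogeneity Robust Inference. J. Bus. Econom. Statist., 28, pp. 453–468.

11. Liebscher, E. (1999). Asymptotic Normality of Nonparametric Estimators under $\alpha$-Mixing Condition. Statist. Probab. Lett., 43, pp. 243–250.

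12. Parzen, E. (1962). On Estimation of a Probability Density Function and Mode. Ann. Math. Statist., 33, pp. 1065–1076.

13. Peligrad, M. (1985). An Invariance Principle for $\phi$-Mixing Sequences. Ann. Probab., 13, pp. 1304–1313.

14. Romano, J.P. (1988). On Weak Convergence and Optimality of Kernel Density Estimates of the Mode. Ann. Statist., 16, pp. 629–647.

15. Utev, S.A. (1990). The Central Limit Theorem for $\varphi$-Mixing Arrays of Random Variables. Theory Probab. Appl., 35, pp. 131–139.
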